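# Learning Aggregated Markov Decision Processes with Delayed Feedback: Exploration Cannot Be Parallelized

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular reinforcement learning, a feedback delay of $d$ episodes adds only $\widetilde O(H^2d)$ to the regret, where $H$ is the horizon. We show that no such dimension-free guarantee holds for value function approximation. It already fails when the learner is given a partition of the states into $S$ cells on which the optimal $Q$-function is exactly constant. For every fixed $\gamma>0$ and $H\ge\widetilde\Omega(S^\gamma)$, every sample-efficient algorithm needs $\widetilde\Omega(HS^{1-\gamma})$ sequential rounds of exploration to reach constant relative accuracy. Consequently, a fixed delay $d$ forces regret $\widetilde\Omega(H^2S^{1-\gamma}d)$, and a total delay $D$ forces regret $\widetilde\Omega(H^{3/2}\sqrt{S^{1-\gamma}D})$, unless the regret is already linear. The hard instances have two actions, known costs, a Bellman-complete value class, and $\widetilde O(S)$ latent states. The bounds therefore also apply under low Bellman rank, linear $Q^*$ and $V^*$, and coverability. A delayed version of $Q$-learning matches all three bounds up to $S^\gamma$ and logarithmic factors.

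## 1 Introduction

Many learning systems launch new episodes long before earlier ones report back. Users respond late, robots upload their logs periodically, and large training runs collect thousands of rollouts between updates. The effect of such delays depends on how much of exploration can be done in parallel.

Lancewicki, Rosenberg and Mansour (2022) initiated the study of regret in Markov decision processes (MDPs) with delayed feedback. With $S$ states and delayed trajectories, their bounds contain the terms $H^2Sd$ and $H^{3/2}\sqrt{SD}$. They argued that the price of delay ought to be independent of the size of the problem, and for stochastic tabular MDPs this proved correct (Yang et al. 2023). With general function approximation, however, known bounds multiply the delay by the dimension of the function class. To our knowledge, no lower bound has justified this factor.

This paper shows that the factor is necessary in the simplest form of value function approximation, exact state aggregation. Without delay, $Q$-learning on $S$ cells has the same guarantee as on $S$ states, however large the MDP is (Dong, Van Roy and Zhou 2019). With delay, the two problems differ by a factor of almost $S$. The terms $H^2Sd$ and $H^{3/2}\sqrt{SD}$ turn out to be essentially the exact price of delay for aggregated MDPs with two actions.

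The cause is a lower bound on adaptivity. We construct MDPs containing almost $HS$ secrets that can only be discovered one at a time, even if every round runs polynomially many different randomized policies. The instances satisfy the standard assumptions of value-based reinforcement learning (RL) simultaneously. Table 1 summarizes the results.

| | Fixed delay $d$ | Total delay $D$ | Rounds |
|---|---|---|---|
| Tabular (Lancewicki et al. 2022) | $H^2Sd$ | $H^{3/2}\sqrt{SD}$ | – |
| Tabular (Zhang et al. 2022; Yang et al. 2023) | $H^2d$ | – | $H$ |
| **Aggregated, upper bound (Theorem 1)** | $H^2SAd$ | $H^{3/2}\sqrt{SAD}$ | $HSA$ |
| **Aggregated, lower bound (Theorems 2, 3)** | $H^2S^{1-\gamma}d$ | $H^{3/2}\sqrt{S^{1-\gamma}D}$ | $HS^{1-\gamma}$ |

*Table 1: The delay term of the regret, and the number of rounds for finding an $H/4$-optimal policy from polynomially many episodes. $S$ counts states in the tabular rows and cells in the others. The lower bounds use $A=2$ actions. Logarithmic factors are omitted.*

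### 1.1 Related work

**Delays in RL.** For adversarial tabular MDPs, the bandit bounds of Lancewicki et al. (2022) were improved by Jin et al. (2022) and, with known transitions, by van der Hoeven et al. (2023). Dimension-free delay terms are known for linear bandits (Yang et al. 2023; Schlisselberg, Zhang and Mansour 2026), and for MDPs with linear action values when a simulator is available (Lancewicki, Rosenberg and Sotnikov 2023). Without a simulator, the delay terms of Yang et al. (2023) and Kuang et al. (2023) for function approximation grow at least linearly with the dimension.

**Limited adaptivity.** Tabular MDPs need $\widetilde\Theta(H)$ rounds (Zhang et al. 2022). Under a reachability assumption, $H$ rounds also suffice in linear MDPs (Huang et al. 2022; Qiao and Wang 2023). General value-based algorithms use about $H$ times the dimension (Jiang et al. 2017; Xiong, Wang and Yang 2024).

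Huang et al. (2022) prove a lower bound of that order when each round runs one deterministic policy. For unrestricted policies, which is the case relevant to delay, their bound is $\widetilde\Omega(H)$. The closest result to ours is by Johnson, Pike-Burke and Rebeschini (2024). In a discounted linear setting, they show that the number of batches must grow at least doubly logarithmically with the dimension.

**Value function approximation.** Exact aggregation is the $Q^*$-irrelevant abstraction of Li, Walsh and Littman (2006). Broader tractable settings include low Bellman rank (Jiang et al. 2017), bilinear classes (Du et al. 2021), low Bellman eluder dimension (Jin, Liu and Miryoosefi 2021), and Bellman completeness with coverability (Xie et al. 2023).

**Lower bound techniques.** We use three known ideas. Simulating an algorithm round by round goes back to parallel convex optimization (Nemirovski 1994). Hiding latent states behind a random decoder appears in Sekhari et al. (2021). Making informative outcomes exponentially unlikely drives the hardness results for linear $Q^*$ (Weisz, Amortila and Szepesvári 2021; Wang, Wang and Kakade 2021). Those RL instances are hard even sequentially, whereas ours are easy for $Q$-learning.

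## 2 Setting

An episodic MDP has finite state spaces $\mathcal X_1,\dots,\mathcal X_H$, a set of $A$ actions, an initial distribution, unknown transitions $p_h$, and costs $c_h(s,a)\in[0,1]$. Policies may be randomized and may depend on the history of the current episode. We write $V^\pi$ for the expected total cost of $\pi$, $V^*$ for its minimum, and $Q_h^*,V_h^*$ for the optimal value functions. The Bellman operator is
$$(\mathcal T_hg)(s,a)=c_h(s,a)+\mathbb E_{s'\sim p_h(\cdot\mid s,a)}\Big[\min_{a'}g(s',a')\Big].$$

In episode $k\in[K]$ the learner chooses a policy $\pi^k$. The resulting trajectory and costs are delivered when episode $k+d^k$ ends. The delays are fixed in advance, and $D=\sum_kd^k$. The regret is
$$\mathcal R_K=\sum_{k=1}^K\big(V^{\pi^k}-V^*\big).$$
Our lower bounds use a single known cost function, so they hold under both bandit and full-information feedback.

We also consider learners that work in *rounds*. At the start of a round, the learner chooses a number of episodes and a policy for each, using only its own randomness and the feedback of earlier rounds.

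The upper bound uses only the first of the following assumptions. The main lower bound holds under all three.

- **(A1) Exact aggregation.** There are known maps $\phi_h:\mathcal X_h\to[S]$ such that $Q_h^*(s,a)$ depends on $s$ only through its *cell* $\phi_h(s)$.
- **(A2) Bellman completeness.** There are known classes $\mathcal Q_h$ of functions of the cell and action, with $\log_2|\mathcal Q_h|\le S$ and $\mathcal Q_{H+1}=\{0\}$, such that $Q_h^*\in\mathcal Q_h$ and $\mathcal T_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$.
- **(A3) Block structure.** States are emitted by a latent MDP with $\widetilde O(S)$ states per step, and distinct latent states have disjoint emission supports. The emission distributions are unknown.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathbb I\{\cdot\}$ for an indicator. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of logarithms, whose degree may depend on $\gamma$.

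## 3 Warm-up: delayed $Q$-learning

We start with the bound that is to be matched. Algorithm 1 runs the optimistic $Q$-learning of Jin et al. (2018) on cells, as in Dong et al. (2019). It skips very late feedback, following Thune, Cesa-Bianchi and Seldin (2019).

> **Algorithm 1: Delayed $Q$-learning**
>
> **Input:** an integer $\beta\ge0$ and $\delta\in(0,1)$. Let $\iota=\ln(4HSAK/\delta)$, $\alpha_t=\frac{H+1}{H+t}$ and $b_t=\sqrt{H^3\iota/t}$.
>
> Initialize $Q_h=\widehat Q_h=0$. Throughout, $V_h(x)=\min_aQ_h(x,a)$ and $V_{H+1}=0$.
>
> In episode $k$, act greedily with respect to $Q$. Then, if $j=k-\beta\ge1$ and $d^j\le\beta$, process each step $h$ of episode $j$:
>
> 1. Let $(x,a)=(\phi_h(s_h^j),a_h^j)$, and let this be the $t$-th processed visit to $(h,x,a)$.
> 2. Set $\widehat Q_h(x,a)\leftarrow(1-\alpha_t)\widehat Q_h(x,a)+\alpha_t\big[c_h(s_h^j,a)+V_{h+1}(\phi_{h+1}(s_{h+1}^j))\big]$.
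> 3. Set $Q_h(x,a)\leftarrow\max\{Q_h(x,a),\ \widehat Q_h(x,a)-b_t\}$.

**Theorem 1.** *Under (A1), with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R_K\le9\sqrt{H^5SAK\iota}+2H^2SA(\beta+1)+H\,|\{k:d^k>\beta\}|.$$

The proof is in Appendix A. Taking $\beta=d$, or $\beta=\lfloor\sqrt{D/(HSA)}\rfloor$, gives the delay terms in Table 1. The algorithm can also run in rounds of $\beta+1$ episodes. Thus $O(HSA)$ rounds of polynomial size make the uniform mixture of its policies $H/4$-optimal.

This analysis looks wasteful, since it waits separately for every cell. In a tabular MDP, one can learn the dynamics up to step $h$ and then visit all reachable states of step $h$ in a single round. Under (A1), however, the sequence of cells need not be Markov. We now show that almost all of the waiting is unavoidable.

## 4 Nested exams

**Theorem 2.** *Let $q\ge2$ and $S,H,K$ be positive integers, and put $n=\lceil8\ln(16KH)\rceil$. Suppose that $S\ge2(2n)^q$ and $H\ge6n^qS^{1/q}$. There are an integer*
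$$N\ \ge\ \frac{H\,S^{1-1/q}}{12\,(2n)^{2q}}$$
*and a finite family of two-action MDPs, with common states, costs, maps $\phi_h$ and classes $\mathcal Q_h$, such that:*

1. *Every member satisfies (A1)–(A3), has at most $nS$ latent states per step, and has $V^*=0$.*
2. *On a uniformly random member, any learner that plays at most $K$ episodes in at most $N$ rounds has, with probability at least $3/4$, cost at least $H/2$ in every episode.*

The output policy of a learner can be run as one extra round. Hence fewer than $N$ rounds and $K$ episodes leave an expected suboptimality of at least $3H/8$. Taking $q\ge1/\gamma$ gives the last column of Table 1.

**Keys.** Let $m=\lfloor(S/2)^{1/q}/(2n)\rfloor$. Take $G$ complete ordered $m$-ary trees of height $q$, where $G$ is chosen below. Each non-root node $v$ has a secret key $z(v)\in\{0,1\}^n$. List these nodes as $v_1,\dots,v_N$, tree by tree, in post-order: the subtrees of a node come first, from left to right, followed by the node itself.

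**Dynamics.** An episode executes the following procedure on each root in turn.

> **Procedure Visit$(u)$.** If $u$ is a leaf, do nothing. Otherwise repeat the following $n$ times.
>
> 1. **Exam** ($L=2mn$ steps). A pointer starts at the first child of $u$. The exam consists of $2m$ *questions* of $n$ steps each.
>    - At step $i$ of a question, the action $a\in\{0,1\}$ is a guess for $z(v)_i$, where $v$ is the child under the pointer.
>    - A completed question is *passed* if at most $n/4$ of its guesses are wrong. The pointer then moves to the next child, if there is one.
>    - After step $t$, the exam is interrupted with probability $1/(L-t+1)$, so the interruption time is uniform on $[L]$. The latest guess $(v,i,a)$ becomes an open *bet*, and the rest of the $L$ steps are idle.
> 2. **Recursion.** Call Visit$(v)$ on the node of this bet.
> 3. **Settlement** (one step). If $a=z(v)_i$, the bet is removed. Otherwise the agent dies and stays dead.

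A call at height $j$ takes a fixed time $T_j$, where $T_0=0$ and $T_{j+1}=n(L+T_j+1)$. Set $G=\lfloor H/(2T_q)\rfloor$ and $T=GT_q\le H/2$. A dead agent pays 1 at every step $h>T$. All other costs are zero.

**States.** Since the schedule is fixed, $h$ determines the current tree, the recursion depth and all loop counters. The *cell* is either "dead" or the list of open bets, together with the pointer if an exam is running.

The latent state consists of the cell and the number $e\in\{0,\dots,n-1\}$ of wrong guesses so far in the current question. We set $e=0$ outside a running exam, and cap it at $n-1$ in transitions from unreachable states. The observed state is
$$\big(\text{cell},\ y,\ e+\xi_h(y)\bmod n\big),$$
where $y$ is a fresh uniform element of $[4HK^2]$ and $\xi_h:[4HK^2]\to\mathbb Z_n$ is a secret pad. The family contains one MDP for each choice of keys and pads.

*Proof sketch of Theorem 2.* An agent that knows the keys survives exactly when its open bets are right. The position of the pointer is irrelevant to this. So $e$ affects where the agent goes without affecting its optimal value, and (A1) holds.

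A learner that does not know $z(v)$ almost never passes a question on $v$. It can learn about this key only by settling bets on $v$, and before each such settlement it must survive Visit$(v)$.

Suppose that some child of $v$ has an unknown key. In each exam at $v$, the learner then fails more than half of the questions, whether or not it stalls on purpose. Each of the $n$ bets is therefore wrong with probability at least $1/8$, and survival is exponentially unlikely.

Thus a key can be learned only after the keys of its children. The pointer reaches a node only after the keys of its left siblings are learned. Together, these constraints force the order $v_1,\dots,v_N$, with one key per round. The full proof is in Appendix B. ∎

### 4.1 Handling Bellman completeness

The class $\mathcal Q_h$ must contain the backups of wrong hypotheses too. If such a backup depended on $e$, the class would have to encode the pads and would be far too large.

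The fixed schedule prevents this, because the settlement time of a bet is known before the bet is made. We allow hypotheses that use a different key assignment at every settlement step. Under each of them, all future bets can be won wherever the pointer moves, so $e$ remains irrelevant. A backup in the true MDP only replaces one of these assignments by the true one (Lemma 1).

### 4.2 Fixed delays and total delay

**Theorem 3.** *Take the family and the integer $N$ of Theorem 2. For every algorithm and every fixed delay $d$, some member of the family has*
$$\mathbb E[\mathcal R_K]\ge\tfrac38H\min\{K,\ N(d+1)\}.$$
*For every $D$ there is a delay sequence with total at most $D$ on which every algorithm has, for some member,*
$$\mathbb E[\mathcal R_K]\ge\tfrac14H\min\{K,\ \sqrt{ND}\}.$$
*Both statements hold even if the delays are known in advance.*

*Proof.* Divide the first $K'=\min\{K,N(d+1)\}$ episodes into blocks of length $d+1$. No episode sees feedback from its own block, so the blocks form at most $N$ rounds. Since $V^*=0$, Theorem 2 gives expected regret at least $\frac34\cdot\frac H2K'$ on average over the family.

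For the second claim, let $d=\lfloor\sqrt{D/(2N)}\rfloor$. Give delay $d$ to the first $K'$ episodes and zero to the rest. The total is at most $Nd(d+1)\le2Nd^2\le D$, while $N(d+1)\ge\sqrt{ND/2}$. ∎

A larger delay-free term, or a larger power of the horizon, cannot remove the dependence on $S$.

**Corollary 1.** *There are no constants $a,c>0$ for which an algorithm guarantees, under (A1)–(A3) with two actions and fixed delay $d$,*
$$\mathbb E[\mathcal R_K]=O\big((HS)^aK^{1-c}+(H\log K)^aS^{1-c}d\big).$$

*Proof.* Fix an integer $q>\max\{2,2a/c\}$. Take $H=\lceil S^{2/q}\rceil$, $d=S^q$ and $K=Sd$. For large $S$, Theorem 2 applies with $N\ge S$, so the regret is at least $3HK/8$. The displayed bound is $o(K)$. ∎

## 5 Additional results and open problems

**General value function approximation.** By (A1), $Q^*$ and $V^*$ are linear in known indicator features of dimension at most $2S$. By (A3), the transitions have rank at most $nS$. The same bound holds for the Bellman rank of Jiang et al. (2017), because average Bellman errors are linear in the latent state distribution. The coverability coefficient is at most $2nS$, as witnessed by the uniform mixture of the emission distributions with uniform actions.

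In each of these frameworks, the delay is therefore multiplied by almost the full dimension. In particular, the $\widetilde O(H\cdot\mathrm{rank})$ iterations of OLIVE (Jiang et al. 2017) are nearly optimal among all sample-efficient algorithms.

**Short horizons.** Some condition on $H$ is needed, since importance sampling from one round of uniform play suffices when $2^H$ is polynomial. If $\ln(KH)=S^{o(1)}$, then choosing $q\approx\sqrt{\ln S/\ln n}$ in Theorem 2 gives $N=HS^{1-o(1)}$ already at a horizon of $S^{o(1)}$. Without (A2), a polylogarithmic horizon is enough (Appendix C).

**Theorem 4.** *Let $r\ge2$ be an integer, and let $n$ be as in Theorem 2. Suppose that $K\ge S$ and $\min\{S,H\}\ge(2n)^{r+4}$. Then the conclusions of Theorems 2 and 3, except for (A2), hold with $N\ge S^{1-1/r}/(2n)^{r+4}$.*

**Small model classes.** The pads are needed only for (A3). Suppose that the state consists instead of the cell and the guesses made in the current question. The process is still Markov, and the proof of (A1) and (A2) is unchanged. The new component only repeats the learner's own actions, so the lower bound is also unchanged. This family has just $2^{nN}\le2^{HS}$ members. A small known model class is therefore not enough to parallelize exploration.

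**Open problems.** Our bounds leave a gap of $S^{o(1)}$ and do not determine the dependence on $A$. They do not cover linear MDPs, or linear classes that are complete for all parameter vectors. Such stronger closure matters: if the backup of every function of the cells is again a function of the cells, then the cells form a tabular MDP and the price of delay is $\widetilde O(H^2d)$. It would be interesting to find the weakest closure condition that permits parallel exploration.

## Appendix A. Proof of Theorem 1

The skipped episodes form a deterministic set. They cost at most $H$ each and never affect the algorithm, so all sums and visit counts below exclude them. We regard functions of cells as functions of states, and write $Q^k,V^k$ for the tables at the start of episode $k$.

Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. For $t\ge1$ these weights sum to one over $i\le t$. By Lemma 4.1 of Jin et al. (2018),
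$$\sum_{i\le t}(\alpha_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H.$$

**Concentration.** Fix $(h,x,a)$, and let $k_1<k_2<\cdots$ be the episodes that visit it. Put
$$\epsilon_i=c_h(s_h^{k_i},a)+V_{h+1}^*(s_{h+1}^{k_i})-Q_h^*(x,a),$$
with $\epsilon_i=0$ if there is no $i$-th visit. By (A1), these are martingale differences whichever states of the cell are visited. Each has conditional range at most $H$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta/2$, we have $|\sum_{i\le t}\alpha_t^i\epsilon_i|\le b_t$ for all $(h,x,a)$ and $t\le K$. Assume this event.

Induction over the updates gives $0\le Q\le Q^*$ at all times. The tables only increase, so the next-step value used in the $i$-th update is at least $V_{h+1}^{k_i}(s_{h+1}^{k_i})$. Write $\Delta_h^k=(V_h^*-V_h^k)(s_h^k)\ge0$. If at least $t\ge1$ visits were processed before episode $k$, then
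$$(Q_h^*-Q_h^k)(x,a)\le2b_t+\sum_{i\le t}\alpha_t^i\Delta_{h+1}^{k_i}.\tag{1}$$

**Effect of the delay.** As in Lancewicki et al. (2022), we treat the earliest visits separately. For the first $\beta+1$ visits, bound the left side of (1) by $H$. At visit $j>\beta+1$, at least $j-\beta-1$ visits have been processed, so we apply (1) with $t=j-\beta-1$. Each value of $t$ is used at most once.

Let $g_h^k=Q_h^*(s_h^k,a_h^k)-V_h^*(s_h^k)\ge0$. Since the policy is greedy, $(Q_h^*-Q_h^k)(s_h^k,a_h^k)=g_h^k+\Delta_h^k$. Summing over all visits at step $h$ gives
$$\sum_k(g_h^k+\Delta_h^k)\le HSA(\beta+1)+4\sqrt{H^3SAK\iota}+\Big(1+\frac1H\Big)\sum_k\Delta_{h+1}^k.$$
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. The $\Delta$ terms telescope, and the multipliers sum to at most $2H$. Hence
$$\sum_{k,h}g_h^k\le2H^2SA(\beta+1)+8\sqrt{H^5SAK\iota}.$$
Finally, $\sum_hg_h^k\in[0,H^2]$ has conditional mean $V^{\pi^k}-V^*$. Another application of Azuma–Hoeffding adds at most $H^2\sqrt{K\iota}$, with failure probability at most $\delta/2$. ∎

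## Appendix B. Full proof of Theorem 2

### B.1 Sizes and structure

The assumptions give $m\ge1$ and
$$T_q=(2mn+1)(n+\dots+n^q)\le6mn^{q+1}\le H/2.$$
Thus $G\ge H/(4T_q)$ and $m\ge(S/2)^{1/q}/(4n)$, which imply
$$N\ge Gm^q\ge\frac{Hm^{q-1}}{24n^{q+1}}\ge\frac{HS^{1-1/q}}{12(2n)^{2q}}.$$

The nodes of the open bets form a path below the current root, so each bet has $2mn$ possible values given the preceding ones. The number of cells at any step is at most
$$(2mn)^q+m(2mn)^{q-1}+1\le2(2mn)^q\le S.$$
The pair (cell, $e$) is a controlled Markov process, and the pad recovers it from the observed state. This proves (A3).

**Lemma 1.** *Every member satisfies (A1) and (A2), with classes that do not depend on the member, and has $V^*=0$.*

*Proof.* Let $f=(f_1,\dots,f_T)$ be any sequence of key assignments. The step at which a bet will be settled is determined by $h$ and the bet's position in the list. Call a bet $(v,i,a)$ that will be settled at step $t$ *$f$-right* if $f_t(v)_i=a$. For $h\le T+1$ and a cell $x$, define
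$$W_h^f(x)=\mathbb I\{\text{the agent is alive and all open bets are }f\text{-right}\}.$$
If an exam is running in $x$, asks for $z(v)_i$, and has interruption probability $\lambda_h$, put
$$U_h^f(x,a)=W_h^f(x)\big(1-\lambda_h\mathbb I\{(v,i,a)\text{ would not be }f\text{-right}\}\big).$$
In all other cells put $U_h^f(x,a)=W_h^f(x)$. In either case, $\max_aU_h^f(x,a)=W_h^f(x)$.

Fix $h\le T$, and let $f'$ be $f$ with $f_h$ replaced by the true assignment $z$. We claim that for every state $s$ in cell $x$,
$$\mathbb E\big[W_{h+1}^f(\phi_{h+1}(s'))\mid s,a\big]=U_h^{f'}(x,a).\tag{2}$$
There are three cases.

- In a running exam, the guess becomes a bet with probability $\lambda_h$, and otherwise the list is unchanged. The pointer may move, but $W_{h+1}^f$ ignores it. No bet is settled at step $h$, so $f_h$ is irrelevant.
- At a settlement, the agent survives exactly when the last bet agrees with $z=f'_h$. The other bets are settled later, where $f$ and $f'$ agree.
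- In an idle or dead state, neither the bets nor survival change.

Define $Q_h^f=(H-T)(1-U_h^f)$ for $h\le T$, and $Q_h^f=(H-h+1)\mathbb I\{\text{dead}\}$ for $h>T$. Let $\mathcal Q_h=\{Q_h^f\}_f$. By (2), $\mathcal T_hQ_{h+1}^f=Q_h^{f'}$ for $h\le T$, and completeness for $h>T$ is immediate.

For $f=(z,\dots,z)$ we have $f'=f$, so $Q^f$ solves the Bellman equations and equals $Q^*$. This gives realizability, (A1), and $V^*=0$.

Finally, $Q_h^f$ involves at most $q$ assignments, each restricted to one tree. Hence $\log_2|\mathcal Q_h|\le q^2nm^q\le2(2mn)^q\le S$. ∎

### B.2 Removing the pads

Sample the values of the pads when they are first needed. If $y$ has not appeared at step $h$ in an earlier episode, then $e+\xi_h(y)$ is uniform and independent of the keys and the past. The probability of any repetition is at most $H\binom K2/(4HK^2)\le1/8$.

At a cost of $1/8$ in total variation, we may therefore replace the last two coordinates of all states by independent uniform noise. Treat this noise as part of the learner's randomness, and fix that randomness.

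Each episode now uses a deterministic *rule* that maps sequences of cells to actions. The rules of a round are functions of the cells seen in earlier rounds. The remaining randomness consists of the keys and of independent uniform interruption times, one for each scheduled exam of each episode.

### B.3 One episode

Fix $b\in[N]$. Call $v_1,\dots,v_{b-1}$ *old* and the other non-root nodes *new*. Given a rule and the interruption times, we define two auxiliary runs.

- In the *rehearsal*, questions on new nodes are never passed, and the agent never dies. It depends on the keys only through the old ones.
- The *$b$-simulation* follows the rehearsal until the first settlement of a wrong bet on one of $v_1,\dots,v_b$, where the agent dies. It depends on the keys only through $z(v_1),\dots,z(v_b)$.

**Lemma 2.** *Fix a rule and the old keys. With probability at least $1-2He^{-n/8}$ over the new keys and the interruption times, the true run equals the $b$-simulation and the agent dies.*

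*Proof.* For each exam of the rehearsal, its *script* is the sequence of $L$ guesses $(v,i,a)$ that would be made if the exam ran to its last step. The script is determined by the interruption times of earlier exams. The actual bet is a uniformly random entry of the script.

**First failure event.** Let $F_1$ be the event that some scripted question on a new node has at most $n/4$ wrong guesses. The scripts are independent of the new keys and contain at most $H$ questions in total. By Hoeffding's inequality,
$$\Pr(F_1)\le H\Pr\big(\mathrm{Bin}(n,\tfrac12)\le n/4\big)\le He^{-n/8}.$$

**Second failure event.** Call an exam *hard* if at least $L/8$ entries of its script are wrong. Let $F_2$ be the event that, in some non-leaf call of the rehearsal, all $n$ of the call's own exams are hard and all $n$ resulting bets are right.

Condition on all keys. Given the earlier interruption times, it is determined whether an exam is hard, and a hard exam produces a right bet with probability at most $7/8$. The schedule contains at most $H$ non-leaf calls, at fixed times. Therefore
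$$\Pr(F_2)\le H(7/8)^n\le He^{-n/8}.$$

Assume from now on that neither event occurs.

**Calls with a new child.** Suppose that $u$ has a new child. In a script at $u$, the pointer cannot move past that child, so at most $m-1$ questions are passed. Every other question has more than $n/4$ wrong guesses. For an old node this is the grading rule, and for a new node it holds because $F_1$ did not occur. The script thus has more than $mn/4=L/8$ wrong entries, and the exam is hard. Since $F_2$ did not occur, we obtain:

> $(\ast)$ In the rehearsal, every call Visit$(u)$ such that $u$ has a new child contains the settlement of a wrong bet.

**The first wrong settlement.** The root of the tree containing $v_b$ has a new child. By $(\ast)$, the rehearsal settles a wrong bet no later than the end of that tree. Let $v$ be the node of the first such bet to be settled. We claim that $v\in\{v_1,\dots,v_b\}$.

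Suppose that $v$ is new, so that it lies in the same tree as $v_b$. A pointer has reached $v$ and each of its non-root ancestors. All their left siblings are therefore old, as are the descendants of those siblings. These are exactly the nodes of the tree that precede the subtree of $v$ in post-order. Hence the first new node $v_b$ lies in the subtree of $v$.

If $v\ne v_b$, then the child of $v$ whose subtree contains $v_b$ is new. By $(\ast)$, the call Visit$(v)$ that precedes the settlement contains an earlier wrong settlement. This contradiction proves the claim.

Because $F_1$ did not occur, the true run grades questions exactly as the rehearsal does. It therefore follows the rehearsal up to the first wrong settlement and dies there. By the claim, so does the $b$-simulation. ∎

### B.4 All rounds

By truncation, we may assume that the learner respects its limits on episodes and rounds whatever feedback it receives. Consider an ideal interaction in which every episode of round $b$ returns its $b$-simulation.

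By induction, the ideal feedback before round $b$ is a function of $z(v_1),\dots,z(v_{b-1})$ and the interruption times of earlier rounds. So are the number of episodes in round $b$ and their rules. Conditionally on these variables, the other keys and the new interruption times remain independent and uniform. Lemma 2 therefore applies to each episode of the round.

The expected number of ideal episodes for which the conclusion of Lemma 2 fails is at most $2KHe^{-n/8}\le1/8$. If there are none, induction over the rounds shows that the true and ideal interactions coincide and that the agent dies in every episode. Each episode then costs $H-T\ge H/2$. Adding the error of $1/8$ from Section B.2 proves Theorem 2. ∎

## Appendix C. Proof of Theorem 4

Put $m=(2n)^{r-1}$ and $J=32n$. Let $q$ be the largest integer with $(2n)^{rq+4}\le S$. Then $1\le q\le\ln S\le n$. Use one complete $m$-ary tree of height $q$, with keys and post-order as before. By the maximality of $q$,
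$$N\ge m^q\ge\big(S/(2n)^{r+4}\big)^{1-1/r}\ge S^{1-1/r}/(2n)^{r+4}.$$

> **Procedure Visit$'(u)$.** For each child $v$ of $u$, from left to right, repeat the following until a question is passed.
>
> 1. Ask one full question on $v$. Keep one guess, replacing it by the $i$-th guess with probability $1/i$. The guess kept at the end becomes a bet.
> 2. If the question failed, call Visit$'(v)$.
> 3. Settle the bet.
>
> Once $J$ questions have failed in the episode, all later questions count as passed.

**Sizes.** There are at most $J+1$ calls, and hence at most $J+(J+1)m\le3Jm$ questions. The procedure ends within $T=3Jm(n+1)\le H/2$ steps, after which the agent idles. As before, a dead agent pays 1 at each step $h>T$.

A cell records the open bets, the current node and kept guess, the number of failures, and the phase. The phase is either a position in a question, or a settlement marked as passed or failed. Including "dead" and "finished", there are at most
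$$2(2mn)^q(J+1)(n+2)+2\le(2n)^{rq+4}\le S$$
cells. At step $h$ we include only the cells that can arise then under some pattern of passes and failures, so that every continuation ends by step $T$. The counter $e$ is hidden by pads as before, which gives (A3).

**Aggregation.** In a living cell where $i$ guesses of the current question have been made, put
$$W=\mathbb I\{\text{all open bets are right}\}\Big(1-\frac in\mathbb I\{\text{the kept guess is wrong}\}\Big).$$
Omit the second factor outside questions, and put $W=0$ when dead. A guess $a$ leads to a next cell whose expected value of $W$ is
$$W-\tfrac1n\,\mathbb I\{\text{all open bets are right and }a\text{ is wrong}\},$$
however the question is graded. All other steps preserve $W$. By backward induction, $W$ is the optimal survival probability and $Q^*$ depends only on the cell and action. Thus (A1) holds and $V^*=0$.

**One episode.** It remains to prove Lemma 2 for this procedure, with the replacement coins in place of the interruption times. In the rehearsal, the agent never dies, and questions on new nodes fail until $J$ failures have occurred. The root has a new child, so the rehearsal does reach $J$ failures.

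As before, except with probability $He^{-n/8}$, every rehearsal question on a new node has more than $n/4$ wrong guesses. On this event, every failed question has more than $n/4$ wrong guesses, and the true run follows the rehearsal until the first wrong settlement.

Now condition only on the keys. Let $X_j$ indicate that question $j$ of the rehearsal has more than $n/4$ wrong guesses, and let $Y_j$ indicate that its bet is wrong. Given the history up to and including any guess, that guess becomes the final bet with probability $1/n$. Hence, conditionally on the history before question $j$, we have $\mathbb E[Y_j]\ge\mathbb E[X_j]/4$.

For $X,Y\in\{0,1\}$ we have $e^{X/16-Y}\le1+X/8-Y/2$. Therefore $\exp\big(\sum_{j\le t}(X_j/16-Y_j)\big)$ is a nonnegative supermartingale. By Ville's inequality,
$$\Pr\Big(\exists t:\ \sum_{j\le t}X_j\ge J\ \text{ and }\ \sum_{j\le t}Y_j\le q\Big)\le e^{q-J/16}\le e^{-n}.$$

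Outside these two failure events, more than $q$ wrong bets have been made by the $J$-th failure. At most $q$ bets are open at any time, so a wrong bet has already been settled. Before the $J$-th failure, no call on a node with a new child can end, and no new node can be passed. The post-order argument of Lemma 2 then shows that the first wrong settlement concerns one of $v_1,\dots,v_b$.

This proves Lemma 2 for the new procedure. Sections B.2 and B.4, and the proof of Theorem 3, apply without change. ∎
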